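# Planning One Assortment for a Low-Rank Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who cannot recognize customers on arrival must show them all the same assortment. Under a mixture of many logit models, the best such assortment is hard even to approximate. Kallus and Udell use a low-rank utility matrix to make the mixture easier to learn. We ask how much easier low rank makes it to optimize.

We determine the running-time exponent for every fixed rank $r\ge2$. Suppose there are $m$ customer types and $n$ items, with utilities bounded by $B$ in absolute value. We find a $(1-\varepsilon)$-optimal assortment in time $\exp\big(B^{(r-2)/2}\operatorname{polylog}(mnB/\varepsilon)\big)$. The algorithm allows a cardinality constraint, arbitrary arrival probabilities, and arbitrary nonnegative type-dependent revenues.

Under the Exponential Time Hypothesis, the exponent $(r-2)/2$ cannot be lowered for any $r\ge3$, even at constant accuracy. For $r\ge4$ this remains true with equally likely types, no cardinality constraint, and bounded prices that depend only on the item.

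## 1. Introduction

A store has one set of shelves, and a landing page is often served before the visitor logs in. In each case the firm offers a single assortment to customers whose tastes differ. The choice is difficult even when tastes are known. An item that persuades one customer to buy may draw another away from a more profitable purchase.

Kallus and Udell (2016) give each customer type its own multinomial logit (MNL) model and require the matrix of utilities to have low rank. They use the rank to reduce the data needed for learning. An appendix of their paper treats a common assortment for all types. Its policy calls for the best assortment under the estimated model, a step they note is not efficiently computable.

The standard inapproximability results, however, use utility matrices of unrestricted rank. Does the structure that helps with learning also help with planning, and by exactly how much?

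### 1.1. Problem setting

**Known preferences.** We take the model as given, so the only obstacle is computation.

**Fixed rank.** Utilities are inner products of type and item vectors in a fixed dimension $r$. The numbers of types and items are unrestricted.

**Range of utilities.** We track the largest absolute utility $B$. It is large when choices are nearly deterministic. When logit weights are written in binary, it corresponds to their bit length.

### 1.2. Our approach

We cut the space of item vectors by a hyperplane. Some types choose almost entirely from one side and can be passed to that side. The other types couple the two sides, and there may be very many of them. We prove that their matrix of *exponentiated* utilities has approximate rank $B^{(r-2)/2}$, up to logarithms. A recursive algorithm therefore needs to guess only that many numbers at each cut.

For the lower bound, we route almost $B^{(r-2)/2}$ independent signals through a rank-$r$ model, in any desired pattern and in a constant number of stages. These signals encode a sparse graph.

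Proofs appear in the appendices.

## 2. Problem statement

An instance consists of arrival probabilities $\mu_1,\dots,\mu_m$, a nonnegative $m\times n$ revenue matrix $W$, an $m\times n$ utility matrix $\Theta$, and a capacity $1\le K\le n$. All inputs are rational. An assortment $S\subseteq[n]$ earns

$$
F(S)=\sum_{i=1}^m\sum_{j\in S}\frac{\mu_iW_{ij}e^{\Theta_{ij}}}{D_i(S)},\qquad D_i(S)=1+\sum_{j\in S}e^{\Theta_{ij}}.
$$

Let $\mathrm{OPT}=\max_{|S|\le K}F(S)$. We call $S$ *$(1-\varepsilon)$-optimal* if $|S|\le K$ and $F(S)\ge(1-\varepsilon)\mathrm{OPT}$.

**Notation.** Throughout, $\operatorname{rank}\Theta\le r$ and $B=\max\{2,\max_{ij}|\Theta_{ij}|\}$. Norms are Euclidean. Implicit constants may depend on $r$, and running times omit a factor polynomial in the input length. The Exponential Time Hypothesis (ETH) asserts that 3SAT cannot be solved in time subexponential in the number of variables.

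**Results.**

**Theorem 1 (Informal).** *Planning takes time $\exp(\widetilde O(B^{(r-2)/2}))$, even at inverse-polynomial accuracy.*

**Theorem 2 (Informal).** *Under ETH, no smaller power of $B$ suffices for $r\ge3$, even at constant accuracy.*

Theorems 3 and 4 give the precise versions.

### 2.1. Related work

Planning under a logit mixture is NP-hard with two types (Rusmevichientong et al. 2014). Désir et al. (2022) give a fully polynomial approximation scheme for a constant number of types, and rule out constant-factor approximation in general. Rounding the type vectors to a grid and applying their dynamic program takes time $\exp(\widetilde O((B/\varepsilon)^r))$. We reduce the power of $B$ to its optimal value and replace the power of $1/\varepsilon$ by a power of $\log(1/\varepsilon)$.

With many types, revenue-ordered and greedy assortments have guarantees that depend on the spread of prices (Berbeglia and Joret 2020, Pham and Mai 2024). Farias et al. (2020) use latent vectors to obtain constant-factor guarantees in sublinear time for submodular objectives. These methods do not give arbitrary accuracy.

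Several of our tools are borrowed:

- Guessing a separator from an unknown optimum follows Adamaszek and Wiese (2013) and Mustafa et al. (2014).
- The nearest-point construction in Lemma 3 is that of Dudley (1974) and Bronshtein and Ivanov (1975).
- Compressing the kernel $e^{-\lambda s}$ on dyadic intervals goes back to Rokhlin (1988).
- We use barycentric spanners (Awerbuch and Kleinberg 2008) and the routing decomposition of Beneš (1965).

In geometric optimization, Chan and Grant (2014) prove that covering by halfspaces in $\mathbb R^4$ is APX-hard, and Marx and Sidiropoulos (2014) establish tight dimension-dependent exponents under ETH. The new ingredients here are the rank bound at a cut (Lemma 2) and the low-rank routing construction (Lemmas 4 and 5).

## 3. A Divide-and-Conquer Algorithm

### 3.1. Latent coordinates

Any finite family of vectors of rank $q$ contains $q$ members that express every member with coefficients in $[-1,1]$. To see this, maximize the absolute determinant and apply Cramer's rule. We call these members a *spanner*.

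Apply this fact to the columns of $\Theta$, pad with zeros, and rescale. We obtain

$$
\Theta_{ij}=u_i\cdot v_j,\qquad u_i,v_j\in\mathbb R^r,\qquad \|v_j\|\le\tfrac12,\qquad \|u_i\|\le\beta:=2r^2B .
$$

Set

$$
\zeta=\frac{\varepsilon}{4n\beta},\qquad M=\lceil\log(mn/\varepsilon)\rceil+5,\qquad \eta=2^{-6M}.
$$

Move the first coordinates $v_j^{(1)}$ by at most $\varepsilon/\beta$ so that they become distinct nonzero multiples of $2\zeta$, and redefine $\Theta$ accordingly. Now $\|v_j\|\le1$, and each $F(S)$ has changed by a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

A *cut* is a hyperplane $H=\{v:v^{(1)}=c\}$, where $c$ is zero or an odd multiple of $\zeta$. For a set $X$ of items, define

$$
P_X=\operatorname{conv}\big(\{0\}\cup\{v_j:j\in X\}\big),\qquad
h_i(X)=\max_{v\in P_X}u_i\cdot v,\qquad
f_i(X)=\max_{v\in P_X\cap H}u_i\cdot v .
$$

An empty maximum is $-\infty$. The origin represents the no-purchase option, so $D_i(X)\ge e^{h_i(X)}$.

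### 3.2. The algorithm

Each recursive call receives:

- a set $I$ of types, each with a background weight $z_i$;
- a set $J$ of items, each with a credit;
- a list $\mathcal Q$ of linear equations on the indicator vector $x\in\{0,1\}^J$.

It returns a subset of $J$ satisfying $\mathcal Q$ together with a score, or it reports failure. To *settle type $i$ with bound $\bar D_i$* means to add $\mu_iW_{ij}e^{\Theta_{ij}}/\bar D_i$ to the credit of every $j\in J$.

The root receives all types and items, $z_i=1$, zero credits, and the equation $\sum_jx_j=K'$. We run it for every $K'\le K$ and keep the result with the highest score.

**Algorithm 1.** In a nonroot call with $|J|\le1$, settle each $i\in I$ with bound $z_i+\sum_{j\in J}e^{\Theta_{ij}}$. Return a feasible subset of largest total credit, if there is one. That total is its score.

In any other call, choose a cut $H$. Use $c=0$ at the root, and otherwise divide $J$ as evenly as possible. Try all guesses in the following steps and return the result with the highest score.

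1. **Classify types.** Guess $R\subseteq[n]$ with $|R|\le q$. Let
$$I_0=\{i\in I:h_i(R)\le f_i(R)+M+1\}.$$
For $i\in I_0$, put $b_i=f_i(R)+2M+4$. Send every other type to the side of $H$ containing its maximizers over $P_R$.

2. **Discard items.** Remove $j$ from $J$, setting $x_j=0$, if $\Theta_{ij}>b_i$ for some $i\in I_0$. Also remove $j$ if $\Theta_{ij}>h_i(R)-M$ for some type $i$ sent to the side opposite $j$.

3. **Settle $I_0$.** For $i\in I_0$ and $j\in J$, round $E_{ij}=e^{\Theta_{ij}-b_i}$ to a multiple $\bar E_{ij}$ of $\eta$ in $[E_{ij},E_{ij}+2\eta]$. Guess at most $q$ types in $I_0$ and their values of $(\bar Ex)_i$. Add these equations to $\mathcal Q$. Settle each $i\in I_0$ with
$$
\bar D_i=z_i+e^{b_i}\max\{(\bar Ex)_i:x\in[0,1]^J\text{ satisfies }\mathcal Q\}.
$$
Abandon the guess if this linear program is infeasible.

4. **Recurse.** For each type sent to a side, add to $z_i$ the weights $e^{\Theta_{ij}}$ of all remaining items on the opposite side. Guess how the right-hand side of each equation divides between the two sides. Solve the two subproblems, unite their assortments, and add their scores.

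The parameter $q$ is fixed in Appendix A. We describe the algorithm in exact arithmetic. Computing exponentials to relative accuracy $\eta$ takes $\operatorname{poly}(B,M)$ bits and changes scores by a factor $1\pm O(\eta)$.

### 3.3. Approximation guarantee

**Theorem 3.** *For every $r\ge2$ there is a constant $C_r$ with the following property. Given an instance of rank at most $r$ and $\varepsilon\in(0,1/2)$, a deterministic algorithm finds a $(1-\varepsilon)$-optimal assortment in time*

$$
\exp\!\Big(B^{(r-2)/2}\log^{C_r}(mnB/\varepsilon)\Big).
$$

Three consequences follow.

- In rank two, the time is quasi-polynomial in $m$, $n$, $B$, and $1/\varepsilon$.
- In every fixed rank, the time is quasi-polynomial in $m$, $n$, and $1/\varepsilon$ if the logit weights and their reciprocals are polynomially bounded.
- If every suboptimal assortment loses at least a $\delta$ fraction of $\mathrm{OPT}$, taking $\varepsilon<\delta$ finds an exact optimum. The gap enters the exponent only through $\log(1/\delta)$.

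#### 3.3.1. Proof sketch for Theorem 3

Every sequence of guesses overestimates the denominators, so a score never exceeds true revenue. It suffices to exhibit one good sequence. A small subset $R$ of the optimum classifies the types without causing any optimal item to be discarded. The matrix $E$ has small approximate rank, so a few equations control all its row sums. Purchases on the far side of a cut contribute negligible revenue.

## 4. A Matching Lower Bound

**Theorem 4.** *Assume ETH. Fix $r\ge3$ and $0<\gamma<(r-2)/2$. There is $\varepsilon>0$ such that no deterministic algorithm finds a $(1-\varepsilon)$-optimal assortment on all instances of rank at most $r$ in time*

$$
\exp\!\Big(B^{(r-2)/2-\gamma}(mn)^{o(1)}\Big).
$$

*This holds even if $\mu_i=1/m$ and $K=n$. For $r\ge4$, it holds under the further restriction that $W_{ij}=w_j$ is a positive integer bounded by a constant depending only on $r$ and $\gamma$.*

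### 4.1. Proof sketch for Theorem 4

We reduce from vertex cover. For $r\ge4$, every incidence between an edge and a vertex becomes a *wire*. Each edge must activate one of its two wires, and an active wire must carry its signal to the vertex. Activating a vertex or breaking a rule costs one unit of revenue.

About $B^{(r-2)/2}$ wires fit in a grid in $\mathbb R^{r-2}$. We must rearrange them from an order grouped by edge into an order grouped by vertex. Only constantly many stages are allowed, since more would dilute the approximation gap. We permute the digits of the grid positions in a large base, using rank-one linear maps in two different directions.

### 4.2. Discussion of Theorem 4

For $r\ge4$, the exponent is the same for the most general problem and for a very restricted one. Type-dependent revenues, a cardinality constraint, and inverse-polynomial accuracy do not raise it.

The rank-three reduction uses large type-dependent revenues. We claim no lower bound in rank three for bounded item prices.

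## 5. Conclusion

For a low-rank logit population, the cost of planning a common assortment is governed by $B^{(r-2)/2}$. The numbers of types and items enter the exponent only through logarithms. The algorithm identifies the complexity of the problem, but its enumeration and logarithmic factors are too large for direct practical use.

# Appendices

## A. Proof of the approximation guarantee

Fix a cut $H=\{v^{(1)}=c\}$. Every item is at distance at least $\zeta$ from $H$. The origin is either on $H$ or at distance at least $\zeta$ from it. Write $\bar v$ for $v$ with its first coordinate removed.

We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1 (Witnesses).** *If $P_S$ meets $H$, there is $R\subseteq S$ of size $O(\beta^{(r-2)/2}\log(1/\zeta))$ such that, for every type $i$,*

$$
f_i(S)\le f_i(R)+1,\qquad h_i(S)\le2h_i(R)-f_i(R)+2 .
$$

**Lemma 2 (Rank at a cut).** *Let $P$ be a polytope in the unit ball containing $v_j$ for all $j\in J$, and let $\Gamma\ge1$. Suppose each function $\sigma_i(v)=b_i-u_i\cdot v$, $i\in I_0$, is nonnegative on $P$ and is at most $\Gamma$ somewhere on $P\cap H$. Then the matrix $(e^{-\sigma_i(v_j)})$ is entrywise within $\eta$ of a matrix of rank*

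$$
O\Big(\beta^{(r-2)/2}\log(1/\zeta)\,\big[\log(\beta+\Gamma)\,(\Gamma+\log(1/\eta))\big]^r\Big).
$$

Let $q$ be the larger of these two bounds with $\Gamma=2M+4$. Then $q=B^{(r-2)/2}\log^{O(1)}(mnB/\varepsilon)$.

**Proof of Theorem 3.**

*Running time.* The recursion has depth $d=O(\log 2n)$. A call has at most $1+qd$ equations, each with at most $1+3n/\eta$ possible right-hand sides. It therefore tries $\exp(O(qdM))$ guesses. The total time is $\exp(O(qd^2M))$, apart from the cost of arithmetic and linear programming.

*Scores are lower bounds.* Let $S$ be a returned assortment, and consider the call that settles type $i$. Each item of $S$ either belongs to that call's remaining set $J$ or has had its weight added to $z_i$. The indicator of $S\cap J$ satisfies that call's equations. Hence $\bar D_i\ge D_i(S)$. Since revenues are nonnegative, the score is at most $F(S)$.

*An optimum survives.* Now let $S$ be optimal. At each call choose $R$ from Lemma 1, and choose all right-hand sides according to $S$. If $P_S$ misses $H$, take $R=\varnothing$. In that case all types go to the side containing $P_S$, and no item of $S$ is discarded.

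Suppose $P_S$ meets $H$. For $i\in I_0$, Lemma 1 gives $h_i(S)\le f_i(R)+2M+4=b_i$, so type $i$ discards no item of $S$.

For a type sent to one side, Lemma 1 gives $f_i(S)<h_i(R)-M$. Let $j\in S$ lie on the other side. The segment from $v_j$ to a maximizer of $u_i$ over $P_R$ crosses $H$ at a point of utility at most $f_i(S)$. Utility is affine along this segment, so

$$
\Theta_{ij}\le f_i(S)<h_i(R)-M .
$$

Again $j$ is not discarded.

*Denominators are accurate.* Every item added to $z_i$ satisfies $\Theta_{ij}\le h_i(S)-M$, and no item is added twice. Thus $z_i\le1+\varepsilon D_i(S)$.

In step 3, apply Lemma 2 with $P=P_{R\cup J}$. The matrix $\bar E$ is within $3\eta$ of a matrix of rank $q'\le\min(q,n)$. Guess the types that index a spanner of the rows of the latter matrix. Every row of $\bar E$ is then entrywise within $3(q'+1)\eta\le6n\eta$ of a linear combination of the guessed rows of $\bar E$. Every $x$ feasible for the linear program therefore satisfies

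$$
(\bar Ex)_i\le\sum_{j\in S\cap J}\bar E_{ij}+6n^2\eta\le\sum_{j\in S\cap J}E_{ij}+8n^2\eta .
$$

Since $e^{b_i}\le e^{2M+4}D_i(S)$ and $8n^2\eta e^{2M+4}\le\varepsilon$, we obtain $\bar D_i\le(1+2\varepsilon)D_i(S)$. The same bound holds at a leaf whose item belongs to $S$.

*Little revenue is omitted.* A pair $(i,j)$ with $j\in S$ receives no credit only if the weight of $j$ was added to $z_i$. In that case $\Theta_{ij}\le h_i(S)-M$. Moreover, $i$ was not settled at the root, whose cut contains the origin, so $h_i(S)\ge M$. Since $\{j\}$ is feasible,

$$
\mu_iW_{ij}e^{\Theta_{ij}}\le(1+e^{\Theta_{ij}})\,\mathrm{OPT}\le2e^{-M}D_i(S)\,\mathrm{OPT}.
$$

The omitted pairs contribute at most $2mne^{-M}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$ to $F(S)$. The best score is therefore at least $(1-\varepsilon)\mathrm{OPT}/(1+2\varepsilon)$. Dividing $\varepsilon$ by a constant accounts for this loss and for the rounding in Section 3. ∎

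Both lemmas rest on a covering of the directions in a cross-section. Write $h_C(y)=\max_{p\in C}y\cdot p$.

**Lemma 3 (Cones).** *Let $C$ be a nonempty compact convex subset of the unit ball of $\mathbb R^{r-1}$. There are $O(\beta^{(r-2)/2})$ tuples $(p;n_1,\dots,n_{r-1})$, with $p\in C$, such that every $y$ with $\|y\|\le\beta$ satisfies, for some tuple,*

$$
y=\sum_a\lambda_an_a,\qquad \lambda_a\ge0,\qquad \sum_a\lambda_ah_C(n_a)\le y\cdot p+1 .
$$

*In particular, $h_C(y)\le y\cdot p+1$.*

**Proof.** Triangulate the boundary of $[-2,2]^{r-1}$ into $O(\beta^{(r-2)/2})$ simplices of diameter at most $\beta^{-1/2}$. Let $\pi(z)$ be the point of $C$ nearest to $z$, and put $n(z)=z-\pi(z)$. Then $\pi(z)$ maximizes $n(z)\cdot p$ over $p\in C$. For $z,z'$ in one simplex,

$$
h_C(n(z))-n(z)\cdot\pi(z')\le\big(n(z)-n(z')\big)\cdot\big(\pi(z)-\pi(z')\big)\le\|z-z'\|^2\le1/\beta. \tag{1}
$$

To the simplex with vertices $z_1,\dots,z_{r-1}$, assign the tuple $(\pi(z_1);n(z_1),\dots,n(z_{r-1}))$.

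Let $\tilde n$ interpolate $n$ linearly on each simplex. We have $\|\tilde n(z)-z\|\le1$ and $\|z\|\ge2$. Hence $\|\tilde n(z)\|\ge1$, and $\tilde n$ is homotopic to the inclusion within $\mathbb R^{r-1}\setminus\{0\}$. Its image therefore meets every ray from the origin. So $y=t\,\tilde n(z)$ for some $z$ and some $0\le t\le\beta$. This gives coefficients with $\sum_a\lambda_a\le\beta$, and (1) completes the proof. ∎

**Proof of Lemma 1.** Consider the hyperplanes $v^{(1)}=c$ and $v^{(1)}=c\pm2^a\zeta$ for integers $a\ge0$. Only $O(\log(1/\zeta))$ of them meet $P_S$. Apply Lemma 3 to each nonempty section. Express each resulting point $p$ as a convex combination of at most $r+1$ points generating $P_S$, and let $R$ contain the items used.

On each of these hyperplanes, the maximum utility over $P_R$ is within $1$ of that over $P_S$. This proves the first inequality.

Let $v^\star$ be a vertex of $P_S$ maximizing $u_i$. If $v^\star\in H$, the second inequality follows from the first. Otherwise join a maximizer over $P_S\cap H$ to $v^\star$. One of our hyperplanes meets this segment at least halfway to $v^\star$. Hence

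$$
h_i(R)\ge\tfrac12\big(f_i(S)+h_i(S)\big)-1\ge\tfrac12\big(f_i(R)+h_i(S)\big)-1. \qquad∎
$$

**Proof of Lemma 2.** We first record a one-dimensional fact. If $\lambda_i,s_j\ge0$ and all products $\lambda_is_j$ are at most $Z$, then for $0<\eta'<1/2$,

$$
(e^{-\lambda_is_j})\text{ is within }\eta'\text{ of a matrix of rank }O\big(\log(2+Z)\log(1/\eta')\big). \tag{2}
$$

Indeed, rescale so that $s_j\le1$ and $\lambda_i\le Z$. Group the rows by the intervals $[0,1]$ and $(2^{a-1},2^a]$, $a\ge1$. In group $a$, replace by zero the columns with $2^as_j\ge2\log(1/\eta')$. On all remaining entries, use a Taylor polynomial of degree $O(\log(1/\eta'))$.

By symmetry, consider only the columns with $v_j^{(1)}>c$. Divide them into $O(\log(1/\zeta))$ slabs

$$
c+\ell<v^{(1)}\le c+2\ell,\qquad \ell=\zeta/2,\ \zeta,\ 2\zeta,\dots
$$

Fix a slab containing an item, and assume $I_0\ne\varnothing$. Let $C$ be the section of $P$ at $v^{(1)}=c+\ell$. Apply Lemma 3 to $C$ and group the rows by the tuple used for $\bar u_i$. Fix one group, so that $\bar u_i=\sum_{a\ge1}\lambda_{ia}n_a$ with $\lambda_{ia}\ge0$.

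Put $s_0(v)=(v^{(1)}-c-\ell)/\ell$. This function equals $-1$ on $H$ and lies in $(0,1]$ on the slab.

The maximum of $n_a\cdot\bar v$ over a section of $P$ is a concave function of the section's first coordinate. Since $P$ has points strictly on both sides of $C$, this function has a supergradient at $c+\ell$. So for some number $t_a$,

$$
s_a(v):=h_C(n_a)-n_a\cdot\bar v+t_as_0(v)\ge0\qquad\text{on }P .
$$

The affine function $\sigma_i-\sum_{a\ge1}\lambda_{ia}s_a$ depends only on $v^{(1)}$. We can therefore define $A_i$ and $\lambda_{i0}$ by

$$
\sigma_i(v)=A_i+\sum_{a=0}^{r-1}\lambda_{ia}s_a(v)-(\Gamma+1)s_0(v). \tag{3}
$$

Evaluate (3) at the tuple's point $(c+\ell,p)$. There $\sigma_i\ge0$, $s_0=0$, and the sum is at most $1$ by Lemma 3. Thus $A_i\ge-1$.

Next evaluate (3) at a point of $P\cap H$ where $\sigma_i\le\Gamma$. This gives $\Gamma\ge A_i-\lambda_{i0}+\Gamma+1$, so $\lambda_{i0}\ge0$.

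On our block of rows and columns, then,

$$
e^{-\sigma_i(v_j)}=e^{-A_i}\,e^{(\Gamma+1)s_0(v_j)}\prod_{a=0}^{r-1}e^{-\lambda_{ia}s_a(v_j)},
$$

with all $\lambda_{ia}$ and $s_a(v_j)$ nonnegative. The first two factors rescale rows and columns, and their product is at most $e^{\Gamma+2}$. Since $\sigma_i\le\Gamma+2\beta$ on $P$, equation (3) bounds each $\lambda_{ia}s_a(v_j)$ by $2\beta+2\Gamma+2$.

Apply (2) to each of the $r$ factors with $\eta'=\eta e^{-\Gamma-2}/(r2^r)$. The resulting error is at most $\eta$. The rank of an entrywise product is at most the product of the ranks. Summing over all blocks proves the lemma. ∎

## B. Proof of the lower bound

Notation introduced here is independent of Appendix A.

We use the following standard consequence of the quasi-linear PCP of Dinur (2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta,c_0>0$ and a polynomial-time reduction from a 3SAT formula with $s$ clauses to a graph $G$ and an integer $\nu$. The graph has maximum degree at most $\Delta$ and $N\le s\operatorname{polylog}s$ vertices. Its vertex cover number satisfies

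$$
\operatorname{vc}(G)\le\nu\ \text{ if the formula is satisfiable},\qquad
\operatorname{vc}(G)\ge\nu+c_0N\ \text{ otherwise}. \tag{4}
$$

By the sparsification lemma (Impagliazzo et al. 2001), ETH rules out distinguishing these cases in time $\exp(N^{1-\gamma'})$ for any fixed $\gamma'>0$.

Let $k=r-2$. Consider two finite families $(y_i)$ and $(x_j)$ in $\mathbb R^k$, with some pairs declared *adjacent*. A *link* between them is a choice of potentials $\psi_i,\varphi_j$ whose *slack*

$$
\psi_i+\varphi_j-y_i\cdot x_j
$$

is zero on adjacent pairs and at least $1/2$ on all other pairs.

Two families with the same index set are *compatible* if they have a link in which adjacency means equality of indices. This is a symmetric relation, and a strict form of cyclical monotonicity. If compatible families have norms at most $R$, the slack conditions give $\varphi_a-\varphi_{a'}\le y_a\cdot(x_a-x_{a'})\le2R^2$. We may therefore shift the potentials so that $|\varphi|\le2R^2$ and $|\psi|\le3R^2$.

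**Lemma 4 (Routing).** *Let $k,A,L\ge2$ be integers. Let $p,p'$ be injective maps from one index set into $\{0,\dots,A^L-1\}^k$. There is a sequence of families from $p$ to $p'$, with at most $6(2L-1)^2$ steps, in which consecutive families are compatible and all norms are $O(A^{L+8k})$. For fixed $k$ and $L$, the points and potentials are rational and computable in time polynomial in $A$.*

A *stack* is a sequence of families $X_0,Y_1,X_1,\dots,Y_T,X_T$, called *layers*, with a link between each consecutive pair. The layer $X_0$ has a single member, denoted $0$. A layer is *flat* if its potentials agree in its two links. The two end layers count as flat.

**Lemma 5 (Stacking).** *Suppose at least one of every two consecutive layers is flat, all norms are at most $R\ge1$, and all potentials have magnitude at most $3R^2$. There are explicit numbers $\sigma(i,j)$ of magnitude $O_T(R^2)$, for $i\in Y_t$ and $j\in X_{t'}$, such that:*

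1. *If $t'\in\{t-1,t\}$, then $\sigma(i,j)$ is the slack of the corresponding link. Otherwise $\sigma(i,j)\ge1$.*
2. *If $t'>t$, then $\sigma(i,j)\ge\sigma(i,0)+1$.*
3. *The array $\sigma$ is the sum of a function of $i$, a function of $j$, and an inner product in $\mathbb R^{k+1}$.*

**Proof of Theorem 4.** Take $G$ from (4), with $N$ large. In both cases below, types are equally likely and $K=n$.

***Case $r=3$.*** Use items $1,\dots,N$ for the vertices, and an extra item $N+1$. Create a type $(a,0)$ for each vertex $a$. For each edge, oriented arbitrarily from $a$ to $b$, create types $(a,b)$ and $(N+1,a)$.

For a type $i=(a,b)$, set

$$
\Theta_{ij}=\Lambda\big(1-2(j-b)^2\big),\qquad \Lambda=\lceil\log(10mn)\rceil .
$$

This matrix has rank at most three, and $B=O(N^2\log N)$. Let $W_{ia}$ approximate $e^{-\Theta_{ia}}$ to relative error $1/(10m)$, and let the rest of the row be zero. The input has polynomial length.

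If $b\in S$, then $D_i(S)\ge e^\Lambda$. Otherwise $1\le D_i(S)\le1+ne^{-\Lambda}$. So the type's revenue is within $1/m$ of $\mathbf 1\{a\in S,\ b\notin S\}$.

Including item $N+1$ never decreases these indicators. When it is included and $U$ is the set of offered vertices, they sum to $|E(G)|+|U|-e(U)$, where $e(U)$ counts the edges inside $U$. The maximum of $|U|-e(U)$ is $N-\operatorname{vc}(G)$.

Thus $m\,\mathrm{OPT}$ is within $1$ of $|E(G)|+N-\operatorname{vc}(G)=O(N)$. A small enough constant $\varepsilon$ distinguishes the cases in (4). Since $B^{1/2-\gamma}\le N^{1-2\gamma+o(1)}$, the stated running time contradicts ETH.

***Case $r\ge4$.*** Put $L=\lceil8k^2/\gamma\rceil$, and let $A\ge2$ be the least integer with $A^{Lk}\ge4\Delta N$. A *wire* is a pair consisting of an edge and one of its endpoints. We place the wires in the grid of Lemma 4 in two ways.

- Under $p$, the two wires of each edge occupy grid points at distance one.
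- Under $p'$, each vertex $v$ has its own grid point $o_v$, whose first coordinate is a multiple of $2\Delta$. Its wires occupy distinct points $o_v+(h,0,\dots,0)$ with $0\le h<\Delta$.

For large $N$, the grid has room for both placements.

*The stack.* Place $X_0$ at the origin. The layer $Y_1$ has one member for each edge, at the midpoint of its two wires under $p$. Link it to $X_0$ with zero potentials, so that all pairs are adjacent.

Let $X_1$ be the wires at their positions under $p$. Link $Y_1$ to $X_1$ with slack $\frac12\|y-x\|^2-\frac18$. Each edge is then adjacent exactly to its two wires.

Take the sequence from $p$ to $p'$ in Lemma 4. Prepend the step $(p,p)$ with potentials $\frac12\|\cdot\|^2$. If necessary, append $(p',p')$ to make the number of steps odd. Replace every step $(x,y)$ by the three steps $(x,y,x,y)$, reusing the same potentials. The resulting families form $X_1,Y_2,\dots,Y_{T-1}$, with adjacency along wires.

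Finally, each of $X_{T-1},Y_T,X_T$ consists of the vertices, at the points $o_v$. A wire with endpoint $v$ and position $y$ in $Y_{T-1}$ has slack

$$
\tfrac12\big(\|y-o_{v'}\|^2-\|y-o_v\|^2\big)
$$

to vertex $v'$ in $X_{T-1}$. This is zero for $v'=v$ and at least $1/2$ otherwise. The last two links have slack $\frac12\|y-x\|^2$.

In all these quadratic links, give each member of an $X$-layer the potential $\frac12\|x\|^2$. Then $X_1$, $X_{T-1}$, and $Y_T$ are flat, as are the two inner layers of every tripled step. Lemma 5 therefore applies with $T=O(L^2)$ and $R=O(N^{1/k+8/L})$.

*The instance.* The members of the $Y$-layers are the types. At every member of $X_1,\dots,X_T$ put a *default* item. At every member of $X_1,\dots,X_{T-1}$ also put a *signal* item. Regard the no-purchase option as a signal in $X_0$ that is always offered.

An option $j$ in $X_t$ has price $t$ and bonus

$$
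\alpha_j=\frac{t+(T+1)\mathbf 1\{j\text{ is a signal}\}}{8(T+1)}\in[0,\tfrac14).
$$

Evaluating $\sigma$ at the location of $j$, define

$$
\Theta_{ij}=\Lambda\big(\sigma(i,0)-\sigma(i,j)+\alpha_j-\alpha_0\big).
$$

By part 3 of Lemma 5, $\operatorname{rank}\Theta\le k+2=r$. Choose an integer $\Lambda=O_T(\log N)$ with $T(n+1)e^{-\Lambda/(8T+8)}\le1/m$.

By part 1, a type in $Y_t$ ranks its options in the following order:

1. adjacent signals in $X_t$;
2. adjacent signals in $X_{t-1}$;
3. adjacent defaults in $X_t$;
4. adjacent defaults in $X_{t-1}$;
5. everything else.

Successive classes differ in utility by at least $\Lambda/(8T+8)$. So if the best offered class is one of the first four, the type's revenue is within $1/m$ of that class's price. By part 2, items priced above $t$ have utility at most $-3\Lambda/4$. The type's revenue is therefore always at most $t+1/m$.

*The optimal revenue.* Put $V=\sum_tt|Y_t|$, so that $V\le T^2\Delta N$. We claim

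$$
\big|m\,\mathrm{OPT}-(V-\operatorname{vc}(G))\big|\le1. \tag{5}
$$

Say that a type in $Y_t$ *fails* if an adjacent signal in $X_{t-1}$ is offered but no adjacent signal in $X_t$ is offered. A failing type earns at most $t-1+1/m$.

Fix an assortment and an edge. Either the edge's type fails, or a signal is offered on one of its wires in $X_1$. In the second case, follow that wire to its vertex and on to $X_T$. There are no signals in $X_T$, so some type on this path fails.

Assign each failing wire or vertex type to its vertex, and each failing edge type to one of its endpoints. The assigned vertices cover $G$. At least $\operatorname{vc}(G)$ types therefore fail, which proves the upper bound in (5).

Conversely, take a minimum vertex cover $U$. Offer all defaults, together with all signals belonging to the vertices of $U$ and their wires. For every type in $Y_t$, the best offered class has price $t$. The only exceptions are the $|U|$ types in $Y_T$ belonging to $U$, whose best class has price $T-1$. This proves (5).

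*Conclusion.* By (5), any constant $\varepsilon\le c_0/(2T^2\Delta)$ distinguishes the cases in (4). We have $m,n=O(N)$ and $B=O(R^2\log N)$. Also,

$$
\Big(\frac2k+\frac{16}L\Big)\Big(\frac k2-\gamma\Big)\le1+\frac{8k}L-\frac{2\gamma}k\le1-\frac\gamma k .
$$

The stated running time would thus be $\exp(N^{1-\gamma/k+o(1)})$, contradicting ETH. ∎

**Proof of Lemma 4.** We use three ways to construct compatible families.

*(a) Linear maps.* Suppose $y_a=Qx_a$, where $Q$ is symmetric and $(x_a-x_{a'})^\top Q(x_a-x_{a'})\ge1$ for $a\ne a'$. The potentials $\varphi_a=\psi_a=\frac12x_a^\top Qx_a$ show that $x$ and $y$ are compatible.

*(b) Increasing maps.* Suppose the $x_a$ are distinct integer points, and $y_a$ is obtained by applying a strictly increasing function $f:\mathbb Z\to\mathbb Z$ to each coordinate. Define $\Phi$ by $\Phi(t+1)-\Phi(t)=f(t)+\frac12$. Then

$$
\Phi(t')-\Phi(t)-f(t)(t'-t)\ge\tfrac12\qquad(t'\ne t).
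$$

Summing over coordinates shows that $x$ and $y$ are compatible.

*(c) Nesting.* Let $(\mathsf X_b)$ and $(\mathsf Y_b)$ be compatible, with potentials $\Phi,\Psi$ and slack $\Sigma$. Suppose that for some $\kappa\ge3$,

$$
\|\mathsf X_b-\mathsf X_{b'}\|+\|\mathsf Y_b-\mathsf Y_{b'}\|\le\kappa\,\Sigma(b,b').
$$

For each $b$, let $(x_{ba})_a$ and $(y_{ba})_a$ be compatible families with norms at most $\rho$, where $\rho\ge1$. Put $\lambda=2\kappa\rho$. We claim that $(\lambda\mathsf X_b+x_{ba})$ and $(\lambda\mathsf Y_b+y_{ba})$ are compatible.

Use the potentials $\lambda^2\Phi_b+\lambda\mathsf Y_b\cdot x_{ba}+\varphi_{ba}$ and $\lambda^2\Psi_b+\lambda\mathsf X_b\cdot y_{ba}+\psi_{ba}$. The slack is

$$
\lambda^2\Sigma(b,b')+\lambda(\mathsf Y_{b'}-\mathsf Y_b)\cdot x_{b'a'}+\lambda(\mathsf X_b-\mathsf X_{b'})\cdot y_{ba}+\big(\psi_{ba}+\varphi_{b'a'}-y_{ba}\cdot x_{b'a'}\big).
$$

For $b=b'$, this is the original inner slack. For $b\ne b'$, it is at least $\frac12\lambda^2\Sigma(b,b')-6\rho^2\ge(\kappa^2-6)\rho^2\ge3$.

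*Reduction to elementary permutations.* A grid point has $L$ base-$A$ digits, each in $\{0,\dots,A-1\}^k$, ordered from most to least significant. Call a permutation *elementary* if it changes only two consecutive digits, by a bijection that may depend on the preceding digits.

Every permutation of the grid is a product of $2L-1$ permutations that each change a single digit. This is the decomposition of Beneš. To obtain it, join the last $L-1$ digits of each source to those of its destination. The resulting bipartite multigraph is $A^k$-regular, so it has a proper edge coloring with $A^k$ colors. Set the first digit to the color, recurse within each color, and then set the first digit to its destination value.

Each single-digit permutation is in turn a product of at most $2L-1$ elementary ones. Move that digit to the end by adjacent swaps, change it, and move it back. It therefore suffices to realize an elementary permutation in six steps.

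*Realizing an elementary permutation.* Write a grid point as $A^2Eb+Ed+h$. Here $E$ is a power of $A$, the vector $d\in\{0,\dots,A^2-1\}^k$ holds the two active digits, and $h\in\{0,\dots,E-1\}^k$. The permutation replaces $d$ by $d'=\pi_b(d)$.

Let $g=(1,A^2,\dots,A^{2(k-1)})$, and obtain $g'$ by exchanging its first two entries. Both $d\mapsto g\cdot d$ and $d\mapsto g'\cdot d$ are injective and integer-valued. Since $k\ge2$, there is a vector $z=z(b,d)$, supported on the first two coordinates, with

$$
g\cdot z=g\cdot d,\qquad g'\cdot z=g'\cdot d' .
$$

For each fixed $b$, consider the five families indexed by $d$:

$$
d,\qquad (g\cdot d)\,g,\qquad z,\qquad (g'\cdot d')\,g',\qquad d'. \tag{6}
$$

Consecutive families are compatible by (a). Use $Q=gg^\top$ for the first two steps and $Q=g'g'^\top$ for the last two. All norms are at most $Z=A^{4k}$. For $z$, this holds because its defining $2\times2$ system has smallest singular value $A^2-1$.

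Replace each entry $\xi$ of (6) by

$$
\lambda_1b+\lambda_2\xi+h,\qquad \lambda_2=16kZE,\qquad \lambda_1=136kZ^2E .
$$

Two applications of (c) show that consecutive families remain compatible. In the first, the inner family $h$ is linked to itself by (a), and we take $\kappa=8Z$ and $\rho=kE$. In the second, the outer family $b$ is linked to itself with slack $\frac12\|b-b'\|^2$, and we take $\kappa=4$ and $\rho=17kZ^2E$. All resulting norms are $O(Z^2A^L)=O(A^{L+8k})$.

Finally, the map $A^2Eb+Ed+h\mapsto\lambda_1b+\lambda_2d+h$ is a strictly increasing integer map in each coordinate. By (b), the first of the five families is compatible with the original grid, and the last is compatible with the permuted grid. This gives six steps. Restricting all families to the given index set proves the lemma. ∎

**Proof of Lemma 5.** Put $\tau_t=3^t$ and $s_t=\tau_{t-1}+\tau_t$.

For $j\in X_{t'}$, let $\varphi_j(\cdot)$ be the affine function whose values at $s_{t'}$ and $s_{t'+1}$ are the potentials of $j$ in its links with $Y_{t'}$ and $Y_{t'+1}$. In an end layer, take this function to be constant. For $i\in Y_t$, let $\psi_i(\cdot)$ be the affine function whose values at $\tau_{t-1}$ and $\tau_t$ are the potentials of $i$ in its links with $X_{t-1}$ and $X_t$. Denote the slopes by $\varphi_j'$ and $\psi_i'$. They vanish on flat layers.

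For a parameter $C\ge R^2$, define

$$
\sigma(i,j)=C(\tau_{t'}-\tau_{t-1})(\tau_{t'}-\tau_t)+\varphi_j(s_t)+\psi_i(\tau_{t'})-\frac{\varphi_j'\psi_i'}C-y_i\cdot x_j .
$$

The terms that depend on both indices sum to

$$
-C\Big(s_t-\frac{\psi_i'}C\Big)\Big(\tau_{t'}-\frac{\varphi_j'}C\Big)-y_i\cdot x_j,
$$

which proves part 3.

If $t'\in\{t-1,t\}$, the first term of $\sigma$ vanishes. So does $\varphi_j'\psi_i'$, because one of the two layers is flat. What remains is the slack of the link.

For all $t,t'$, the terms after the first have total magnitude at most $C_1R^2$, where $C_1$ depends only on $T$. Take $C=(2C_1+1)R^2$. If $t'\notin\{t-1,t\}$, the first term is at least $C$, so $\sigma(i,j)\ge1$. This proves part 1.

If $t'>t$, the first term is at least $48\cdot9^{t-1}C$. For $t'=0$, it is at most $3\cdot9^{t-1}C$. Hence $\sigma(i,j)-\sigma(i,0)\ge45C-2C_1R^2\ge1$, which proves part 2. ∎
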